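# Tight Bounds for the Hierarchical Supplier Problem and for Randomized Hierarchical Diameter-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and Kenyon-Mathieu gave online algorithms for the hierarchical supplier problem with competitive ratios 17 (deterministic) and $1+4e\approx 11.87$ (randomized). We improve these ratios to 8 and $2e\approx 5.44$. We prove that both are optimal, even for offline algorithms with unbounded computational power. Our algorithms merge at most one pair of customer lists per arrival, but they may reopen a supplier that has just closed. If a merge is permitted only when the supplier budget would otherwise be exceeded, we obtain ratios 9 and 6.78.

For hierarchical diameter-clustering, we raise the randomized lower bound from $3/2$ to $3.591\ldots$ and show that this value is exact when running time is unrestricted. For the radius objective the exact value is $e$.

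## 1 Introduction

The number of groups into which a data set should be divided is seldom known beforehand. A *hierarchical clustering* of $n$ points answers the question for all numbers at once. It contains a partition into $k$ clusters for each $k\le n$, and one passes from $k$ to $k-1$ by merging two clusters. In *diameter-clustering*, the points lie in a metric space and the value of a partition is the largest diameter of a cluster. For the *radius* objective, a cluster $A$ of the data set $X$ is measured instead by
$$\operatorname{rad}(A)=\min_{y\in X}\max_{x\in A}d(x,y).$$

In the *supplier problem* the centers come from a separate set. A metric space contains a finite set $S$ of suppliers and a finite set $C$ of customers. A $k$-solution opens a set $S_k$ of at most $k$ suppliers and chooses an assignment $f_k:C\to S_k$. Its value is $\max_c d(c,f_k(c))$. The customers assigned to a supplier form its *list*. A sequence of $k$-solutions, $k=1,2,\ldots$, is *hierarchical* if the following hold for every $k\ge2$:

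- $S_{k-1}\subseteq S_k$;
- $f_{k-1}=g_k\circ f_k$ for some map $g_k:S_k\to S_{k-1}$ that is the identity on $S_{k-1}$.

For each of these problems, write $V_k$ for the value of the algorithm's $k$th solution and $\mathrm{OPT}_k$ for the best value attainable for that $k$ alone. An algorithm has *competitive ratio* $\kappa$ if $V_k\le\kappa\,\mathrm{OPT}_k$ for every input and every $k$. For a randomized algorithm we require $E(V_k)\le\kappa\,\mathrm{OPT}_k$, with the input fixed before the random choices are made.

In the *online* hierarchical supplier problem, $S$ is known and the customers arrive one at a time. A hierarchical solution is required after every arrival, and lists may never be split. Precisely, for each $k$ an arrival is handled in two steps:

1. At most one open supplier closes and passes its whole list to another open supplier.
2. The new customer joins an open supplier, or a closed supplier is opened for it.

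We call an algorithm *conservative* if it uses step 1 only when $k$ suppliers are open and a different supplier is about to be opened. This is the narrowest reading of the rule in Das and Kenyon-Mathieu [5], whose own algorithm may close several suppliers at once. We give results both with and without this restriction.

Charikar, Chekuri, Feder and Motwani [3] and Dasgupta and Long [6] obtained ratios 8 and $2e$ for hierarchical diameter-clustering in polynomial time. Das and Kenyon-Mathieu extended the *tree-doubling algorithm* of [3] to suppliers, and they proved lower bounds that do not depend on running time. We start from these two results.

**Theorem 1 ([5]).** *The online hierarchical supplier problem has a deterministic algorithm of ratio $17$ and a randomized algorithm of ratio $1+4e$. Every algorithm for hierarchical diameter-clustering has ratio at least $2$ if it is deterministic, and at least $3/2$ if it is randomized.*

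The deterministic lower bound has since been made tight. Arutyunova and Röglin [1] showed that with unbounded computation the best deterministic ratio is $3+2\sqrt2$ for the diameter and $4$ for the discrete radius. Related upper bounds are due to Bock [2] and to Großwendt [7], the latter using the framework of Lin et al. [11]. We know of no published improvement of the other three bounds in Theorem 1. We improve all three.

Our first result is that suppliers need not cost anything beyond the ratios known for clustering.

**Theorem 2. (Online hierarchical supplier)** *The online hierarchical supplier problem has a deterministic algorithm of ratio $8$ and a randomized algorithm of ratio $2e$. It has conservative algorithms of ratios $9$ (deterministic) and $1+4/\ln 2<6.78$ (randomized). All four run in polynomial time.*

The algorithm of [5] runs tree-doubling on suppliers. We run it on customers and open their nearest suppliers, as Hochbaum and Shmoys [8] do for a single $k$. This leaves an extra term for the final step from a customer to a supplier. We remove that term by forbidding a new customer to use any scale below the largest distance seen so far from a customer to its nearest supplier. The scales it skips pay for the final step.

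Could an algorithm do better if it saw all customers in advance and had unlimited time? For diameter-clustering it could, by [1]. For the supplier problem it cannot.

**Theorem 3. (Supplier lower bound)** *No deterministic algorithm for the hierarchical supplier problem has ratio below $8$, and no randomized algorithm has ratio below $2e$. This holds even for offline algorithms with unbounded computational power.*

The same construction determines how much randomization helps in hierarchical clustering. Let
$$\mu=\min_{\alpha>1}\frac{\alpha+1}{\ln\alpha}=3.591\ldots$$

**Theorem 4. (Randomized hierarchical clustering)** *With unbounded computational power, the best ratio of a randomized hierarchical clustering algorithm is exactly $\mu$ for the diameter and exactly $e$ for the radius.*

Our hard instances follow an idea of Arutyunova and Röglin [1], who overlay many incompatible partitions with rapidly growing parts. We realize this idea in a graph of large girth. A pruning argument then extracts from any hierarchy one sequence of "bids" that bounds its value at all levels simultaneously, which lets us average over the algorithm's random choices. For Theorem 3 we also use the largest $k$ to force the choice of suppliers. That device comes from lower bounds for incremental medians [12, 4]; see also [10]. The upper bounds in Theorem 4 are randomly shifted versions of the constructions in [1, 2, 7, 11].

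## 2 Review of doubling and bidding

### 2.1 The Scales of the Doubling Algorithms from [3, 6]

Fix a base $\beta>1$ and a shift $\theta\in[0,1)$. The *scales* are $0$ and the numbers $\beta^{i+\theta}$, $i\in\mathbb Z$. For $t\ge0$, let $t^+$ be the smallest scale that is at least $t$.

If $t>0$ and $\theta$ is uniformly random, then $\log_\beta(t^+/t)$ is uniform in $[0,1)$. Hence, for all $t\geq 0$,
$$t^+\le\beta t\quad\text{for every }\theta,\qquad E(t^+)=\frac{\beta-1}{\ln\beta}\,t\quad\text{for uniform }\theta. \tag{1}$$
For scales $a\le r$, including the case $a=0$,
$$\text{the sum of all scales in }[a,r]\text{ equals }\frac{\beta r-a}{\beta-1}. \tag{2}$$

### 2.2 The Bidding Problem from [4]

Fix $q>1$ and an integer $L\geq 1$, and let $w_j=q^j$. A *bid sequence* is a sequence of integers $0=b_0<b_1<\dots<b_m\le L$, where $m=0$ is allowed. Its *total* is $w_{b_1}+\dots+w_{b_m}$. It is *complete* if $b_m=L$. For $\lambda\in\{1,2\}$ and $b_{i-1}<j\le b_i$, define
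$$\operatorname{pay}_\lambda(j)=w_{b_i}+\lambda\,(w_{b_1}+\dots+w_{b_{i-1}}).$$
Let $\mu_\lambda=\min_{\alpha>1}(\alpha+\lambda-1)/\ln\alpha$, so that $\mu_1=e$ and $\mu_2=\mu$.

The case $\lambda=1$ is online bidding, whose optimal ratios are 4 and $e$ [4]. The constant for $\lambda=2$ is familiar from the cow-path problem [9]. We prove the finite versions that we need. The argument for part (a) is the one in [4], where it is credited to Azar.

**Lemma 1.**

*(a) For every $\gamma<4$ there are $q$ and $L$ such that every complete bid sequence has $\operatorname{pay}_1(j)>\gamma w_j$ for some $j$.*

*(b) For every $\lambda\in\{1,2\}$ and $\gamma<\mu_\lambda$ there are $q$ and $L$ such that every complete bid sequence has $\frac1L\sum_{j=1}^L\operatorname{pay}_\lambda(j)/w_j>\gamma$.*

*Proof.* (a) We may assume $\gamma>1$. Choose $q>1$ with $g=\gamma q<4$. Suppose that a complete sequence has $\operatorname{pay}_1(j)\le\gamma w_j$ for all $j$. Put $x_i=q^{b_i}$ and $\sigma_i=x_1+\dots+x_i$. Taking $j=b_{i-1}+1$ gives $\sigma_i\le gx_{i-1}$. In particular $x_i\le gx_{i-1}$, so $q^L\le g^m$.

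For $i\ge2$ let $t_i=\sigma_i/\sigma_{i-1}>1$. Then $t_2\le g$, and for $i\ge3$,
$$t_i\le g\,(1-1/t_{i-1})\le (g/4)\,t_{i-1}.$$
Since $g/4<1$, this bounds $m$ in terms of $g$ alone. For large $L$ that contradicts $q^L\le g^m$.

(b) Bid $b_i$ contributes $w_{b_i}$ to $\operatorname{pay}_\lambda(j)$ when $b_{i-1}<j\le b_i$, and it contributes $\lambda w_{b_i}$ when $j>b_i$. Put $\alpha_i=q^{b_i-b_{i-1}}$. Summing the geometric series and using $\sum_i\ln\alpha_i=L\ln q$, we get
$$(q-1)\sum_{j=1}^L\frac{\operatorname{pay}_\lambda(j)}{w_j}=\sum_{i=1}^m\left(\alpha_i-1+\lambda-\lambda q^{b_i-L}\right)\ge\mu_\lambda L\ln q-\frac{\lambda q}{q-1}.$$
Choose $q$ so close to 1 that $\mu_\lambda\ln q/(q-1)>\gamma$, and then take $L$ large. □

## 3 Proof of the Online Hierarchical Supplier Theorem

### 3.1 The Algorithm

For each customer $c$, fix a nearest supplier $s(c)$. Let $\rho(c)$ be the maximum of $d(x,s(x))$ over all customers $x$ that arrived no later than $c$. From the arrival of $c$ onward, $\rho(c)\le\mathrm{OPT}_k$ for every $k$.

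We maintain a rooted tree whose nodes are the customers. Each node $c$ has a *height* $h(c)$, and each node other than the root has a parent $\pi(c)$. Neither ever changes. The first customer is the root and has height $\infty$. A later customer $c$ is inserted as follows.

**(Insertion rule)** *For each existing node $p$, let*
$$r_p=\big(\max\{\rho(c),\,d(c,p)/2\}\big)^+ .$$
*Among the nodes with $r_p<h(p)$, choose one that minimizes $r_p$. Set $\pi(c)=p$ and $h(c)=r_p$.*

The root always satisfies $r_p<h(p)$, so the rule is well defined. The two invariants of tree-doubling now take the following form.

**Property 1. (Close parent)** If $c$ is not the root, then $\pi(c)$ arrived before $c$, and
$$\rho(c)\le h(c)<h(\pi(c)),\qquad d(c,\pi(c))\le2h(c).$$

**Property 2. (Far cousins)** Let $r$ be a scale with $r\ge\rho(c)$ for every current node $c$. Then any two nodes of height greater than $r$ are at distance greater than $2r$.

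Property 1 is immediate from the rule. For Property 2, let $c$ be the later of the two nodes and $p$ the earlier. If $d(c,p)\le2r$, then $r_p\le r<h(p)$ held when $c$ was inserted. This gives $h(c)\le r$, a contradiction.

**Reading off the solutions.** Rank the nodes by decreasing height, with ties going to the earlier arrival. The *owner* of a supplier $s$ is the best-ranked node $c$ with $s(c)=s$, if there is such a node. Let $O_k$ consist of the $k$ best-ranked owners, or of all owners if there are fewer than $k$. The root is always in $O_k$.

The $k$-solution opens $S_k=\{s(a):a\in O_k\}$. It sets $f_k(c)=s(a)$, where $a$ is the first node of $O_k$ on the path from $c$ to the root (possibly $c$ itself). All of this takes polynomial time.

**Lemma 2.** *The solutions are hierarchical, and every arrival is handled by the two permitted steps.*

*Proof.* We have $O_{k-1}\subseteq O_k$, and distinct owners have distinct suppliers. So $g_k(s(a))=f_{k-1}(a)$, for $a\in O_k$, defines a map $S_k\to S_{k-1}$ that is the identity on $S_{k-1}$. If $a$ is the first node of $O_k$ on the path from $c$, then the paths from $c$ and from $a$ first meet $O_{k-1}$ at the same node. Thus $f_{k-1}=g_k\circ f_k$.

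Now let a customer $c$ other than the first arrive. It becomes a leaf, and the relative ranks of the old nodes stay the same. Either the set of owners is unchanged, or it gains $c$. In the second case it loses the previous owner $c'$ of $s(c)$, if there was one, and $c$ outranks $c'$.

Fix $k$, and let $O$ and $O'$ denote $O_k$ before and after the arrival. If $c\notin O'$, then $O'=O$, and $c$ simply joins an open supplier. If $c\in O'$, there are three cases.

- (i) The node $c'$ exists and lies in $O$. Then $O'=(O\setminus\{z\})\cup\{c\}$ with $z=c'$.
- (ii) Case (i) fails and $|O|=k$. Then $O'=(O\setminus\{z\})\cup\{c\}$, where $z$ is the worst-ranked node of $O$.
- (iii) Case (i) fails and $|O|<k$. Then $O'=O\cup\{c\}$.

In cases (i) and (ii), the whole list of $s(z)$ moves to $s(a)$, where $a$ is the first node of $O'$ above $z$. Since $c$ is a leaf, $a$ lies in $O$ and no other old customer moves. In case (iii) no old customer moves at all. In each case $s(c)$ is closed at this point, and it is then opened for $c$. □

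### 3.2 The Deterministic Analysis

Fix a time and a value of $k$, and let $r=(\mathrm{OPT}_k)^+$. The next two lemmas hold for every $\beta$ and $\theta$.

**Lemma 3.** *Every node of height greater than $r$ belongs to $O_k$.*

*Proof.* Let $N$ be the set of these nodes. By Property 2, their pairwise distances exceed $2r\ge2\,\mathrm{OPT}_k$. Hence no supplier is within distance $\mathrm{OPT}_k$ of two of them. It follows that $|N|\le k$ and that the nodes of $N$ have distinct nearest suppliers. Since $N$ is an initial segment of the ranking, its nodes are the $|N|$ best-ranked owners. □

**Lemma 4.** *Let $c\notin O_k$ be a node, and let $a$ be the first node of $O_k$ above it. Then*
$$d(c,a)\le\frac{2(\beta r-h(c))}{\beta-1},\qquad d(a,s(a))\le h(c),\qquad d(c,s(c))\le h(c).$$

*Proof.* Consider the nodes on the path from $c$ to $a$, excluding $a$. By Lemma 3 and Property 1, their heights are distinct scales in $[h(c),r]$. Each of them is within twice its height of its parent, so (2) gives the first bound.

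Both $a$ and $c$ arrived no later than $c$. Each is therefore within $\rho(c)\le h(c)$ of its nearest supplier. □

**Corollary 1.** *If $\beta\le3$, then $V_k\le\frac{2\beta}{\beta-1}\,(\mathrm{OPT}_k)^+$.*

*Proof.* A customer in $O_k$ is served by its nearest supplier, at distance at most $\mathrm{OPT}_k\le r$. For any other customer $c$, Lemma 4 gives
$$d(c,f_k(c))\le\frac{2\beta r}{\beta-1}-\Big(\frac{2}{\beta-1}-1\Big)h(c)\le\frac{2\beta r}{\beta-1}.\qquad\square$$

Take $\beta=2$ and $\theta=0$. By (1), $V_k\le4(\mathrm{OPT}_k)^+\le8\,\mathrm{OPT}_k$.

### 3.3 The Randomized Analysis

Take $\beta=e$, and draw $\theta$ uniformly before the first arrival. Corollary 1 bounds the maximum over all customers for each $\theta$, and $\mathrm{OPT}_k$ does not depend on $\theta$. By (1),
$$E(V_k)\le\frac{2e}{e-1}\,(e-1)\,\mathrm{OPT}_k=2e\,\mathrm{OPT}_k .$$

### 3.4 The Conservative Algorithms

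Only case (i) in Lemma 2 fails to be conservative. To exclude it, we insert a new customer $x$ into the tree only if no node $c$ has $s(c)=s(x)$. If such a node exists, we set $f_k(x)=f_k(c)$ for every $k$, from then on. No owner is ever replaced, so the algorithm is conservative. Properties 1 and 2 and Lemmas 2–4 hold with the same proofs.

Take $\beta=2$. Let $x$ be any customer, and let $c$ be the node with $s(c)=s(x)$. If $c\in O_k$, then $x$ is served by its nearest supplier. Otherwise, with $a$ as in Lemma 4,
$$\begin{aligned}
d(x,f_k(x))&\le d(x,s(c))+d(s(c),c)+d(c,a)+d(a,s(a))\\
&\le\mathrm{OPT}_k+h(c)+\big(4r-2h(c)\big)+h(c).
\end{aligned}$$
Thus $V_k\le\mathrm{OPT}_k+4(\mathrm{OPT}_k)^+$. By (1), the ratio is $9$ for $\theta=0$ and $1+4/\ln2$ for uniform $\theta$. This completes the proof of Theorem 2.

## 4 Proof of the Supplier Lower Bound Theorem

### 4.1 The Graph

Given $q$ and $L$, let $w_j=q^j$ as before, and let $R=\lceil8Lw_L\rceil$. For $j=1,\dots,L$, define recursively
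$$u_j=(1+D_1+\dots+D_{j-1})^R,\qquad D_j=(L+1)\,u_j .$$

**Lemma 5.** *There is a finite connected bipartite graph $G$ with the following properties. One side is a set $X$ of points. The other is a set of hubs, each having a type in $\{1,\dots,L\}$.*

1. *Every point is adjacent to exactly one hub of each type.*
2. *A hub of type $j$ has $D_j$ incident edges, each of length $w_j/2$.*
3. *Every cycle has length greater than $8R$.*

*Proof.* Start with the points $\prod_j\{1,\dots,D_j\}$. For each line parallel to the $j$th axis, add a hub of type $j$ joined to the points of that line by edges of length $w_j/2$. This graph satisfies 1 and 2.

We increase the girth by a standard covering construction. Given a graph with vertex set $W$ and edge set $F$, form a graph on $W\times\mathbb Z_2^F$. For each edge $xy$ and each vector $a$, join $(x,a)$ to $(y,a+\mathbf 1_{xy})$. Types and lengths are inherited, so 1 and 2 are preserved.

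A cycle of the new graph projects to a closed walk that never immediately reverses an edge. The edges of this walk therefore contain a cycle. The walk also uses each of its edges an even number of times. Hence the length of a shortest cycle at least doubles. Repeat the construction until 3 holds, and take a connected component. □

Let $d$ be the shortest-path metric of $G$, and let $n=|X|$. The number of hubs of type $j$ is $k_j=n/D_j$, so $n>k_1>\dots>k_L$. The neighborhoods of the hubs of type $j$ partition $X$ into $k_j$ sets of diameter at most $w_j$.

### 4.2 From Hierarchies to Bids

For a partition $P$ of $X$, let $\operatorname{diam}(P)$ and $\operatorname{rad}(P)$ be the largest diameter and the largest radius of a part. In the definition of the radius, centers range over $X$ and not over the hubs. Both measures of a set are monotone under inclusion.

**Lemma 6.** *Let $P_1,\dots,P_L$ be partitions of $X$, each refining the next, with $|P_j|\le k_j$ and $\operatorname{diam}(P_L)\le R$. Then there is a complete bid sequence such that, for every $j$,*
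$$\operatorname{rad}(P_j)\ge\operatorname{pay}_1(j)\qquad\text{and}\qquad\operatorname{diam}(P_j)\ge\operatorname{pay}_2(j). \tag{3}$$

*Proof.* **Removing small clusters.** Start with $Y=X$. As long as some $j$ and some $A\in P_j$ satisfy $0<|A\cap Y|\le u_j$, delete the points of $A$ from $Y$. Each pair $(j,A)$ is used at most once. At most $\sum_jk_ju_j=Ln/(L+1)$ points are deleted, so the final set $Y$ is nonempty.

For $j\ge1$, a *$j$-cluster* is a nonempty set $A\cap Y$ with $A\in P_j$. The *$0$-clusters* are the singletons of $Y$. For $j\ge1$, every $j$-cluster has more than $u_j$ points and is a union of $(j-1)$-clusters.

**Passing to a tree.** Fix an $L$-cluster $Z$ and a point $z\in Z$. Let $T$ be a shortest-path tree from $z$ on the vertices within distance $2R$ of $z$. It contains $Z$. Every path in $T$ has length at most $4R$. By the bound on cycle lengths, it is the unique shortest path in $G$ between its ends.

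If $A\subseteq Z$ is nonempty, then $\operatorname{rad}(A)\le\operatorname{diam}(A)\le R$. A center attaining $\operatorname{rad}(A)$ is thus within $2R$ of $z$, and so lies in $T$.

Let $\operatorname{top}(A)$ be the largest type of a hub on a path of $T$ between two points of $A$. For a singleton, let $\operatorname{top}(A)=0$. We claim that
$$\operatorname{top}(A)\ge j\quad\text{for every $j$-cluster }A\subseteq Z. \tag{4}$$
This is trivial for $j=0$. Suppose it fails for some $j\ge1$. Passing through a hub adds at least 1 to the length of a path. So every point of $A$ is reached from a fixed point of $A$ through at most $R$ hubs, all of type less than $j$. At most $(1+D_1+\dots+D_{j-1})^R=u_j$ points can be reached in this way, which contradicts $|A|>u_j$.

**Building the sequence.** Call a bid sequence $b_0,\dots,b_m$ *valid* if it satisfies (3) for all $1\le j\le b_m$. We prove the following by induction on $j$.

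> For every $j$-cluster $A\subseteq Z$, there is a valid bid sequence that ends in $\operatorname{top}(A)$ and has total at most $\operatorname{rad}(A)$.

For $j=0$, take the sequence with $m=0$. Now let $j\ge1$ and $b=\operatorname{top}(A)$, so that $b\ge1$ by (4). If some $(j-1)$-cluster inside $A$ also has top $b$, its sequence works for $A$. So assume that all $(j-1)$-clusters inside $A$ have top less than $b$.

Choose two points of $A$ whose path in $T$ passes through a hub $v$ of type $b$. Let $A_1$ and $A_2$ be the $(j-1)$-clusters containing them, numbered so that $\operatorname{rad}(A_1)\le\operatorname{rad}(A_2)$. Since $\operatorname{top}(A_i)<b$, each $A_i$ lies within one component of $T-v$. The two components are different.

Let $y_i$ be the neighbor of $v$ in the component containing $A_i$. Since $y_i\in X$, some $x_i\in A_i$ has $d(x_i,y_i)\ge\operatorname{rad}(A_i)$. Therefore
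$$d(x_i,v)\ge w_b/2+\operatorname{rad}(A_1)\qquad(i=1,2).$$
The path from $x_1$ to $x_2$ passes through $v$. Moreover, every point of $X$ in $T$ is at distance at least $w_b/2$ from $v$, and $v$ separates it from at least one of $x_1,x_2$. This applies in particular to a center attaining $\operatorname{rad}(A)$. We conclude that
$$\operatorname{rad}(A)\ge w_b+\operatorname{rad}(A_1),\qquad\operatorname{diam}(A)\ge w_b+2\operatorname{rad}(A_1). \tag{5}$$

By induction, $A_1$ has a valid sequence of total at most $\operatorname{rad}(A_1)$ that ends in $b'=\operatorname{top}(A_1)<b$. Append $b$ to it. By (5), the new total is at most $\operatorname{rad}(A)$.

It remains to check validity. The payments at indices up to $b'$ are unchanged. Let $b'<\ell\le b$. By (4) we have $b'\ge j-1$, so $\ell\ge j$, and $A$ is contained in a part of $P_\ell$. Also $\operatorname{pay}_\lambda(\ell)\le w_b+\lambda\operatorname{rad}(A_1)$. Thus (5) gives (3) at index $\ell$, and the induction is complete.

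Finally, $\operatorname{top}(Z)=L$ by (4). The sequence obtained for $Z$ is therefore complete. □

### 4.3 The Deterministic Lower Bound

Fix $\eta>0$. Attach to each $x\in X$ a new vertex $\hat x$ by an edge of length $\eta$. This changes no distance in $G$. The customers are the points of $X$, and the suppliers are the hubs and the vertices $\hat x$. Opening all the $\hat x$, or all hubs of type $j$, shows that
$$\mathrm{OPT}_n\le\eta,\qquad\mathrm{OPT}_{k_j}\le w_j/2. \tag{6}$$

Consider any hierarchical solution, and let $P_j$ be the partition of $X$ into the nonempty lists of its $k_j$-solution. Each $P_j$ refines the next, and $|P_j|\le k_j$. Also $\operatorname{diam}(P_L)\le2V_{k_L}$. Call the solution *hub-free* if $S_n$ contains no hub.

**Lemma 7.** *A solution that is not hub-free has $V_n\ge1/2$. A hub-free solution has $V_{k_j}\ge\operatorname{rad}(P_j)$ for every $j$.*

*Proof.* If $S_n$ contains a hub, then it omits some $\hat x$. Every supplier other than $\hat x$ is at distance at least $w_1/2\ge1/2$ from $x$.

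If $S_n$ contains no hub, then neither does its subset $S_{k_j}$. Each part of $P_j$ is then served by some $\hat y$ with $y\in X$, and $d(x,\hat y)\ge d(x,y)$ for all $x\in X$. □

Suppose a deterministic algorithm has ratio $2\gamma<8$. Take $q$ and $L$ from Lemma 1(a), and let $\eta=1/16$. By (6), $V_n<1/2$, so the algorithm's solution is hub-free.

Again by (6), $V_{k_j}\le\gamma w_j$ for every $j$. In particular $\operatorname{diam}(P_L)\le8w_L\le R$. Lemmas 6 and 7 now give a complete bid sequence with
$$\operatorname{pay}_1(j)\le\operatorname{rad}(P_j)\le V_{k_j}\le\gamma w_j\qquad\text{for all }j.$$
This contradicts Lemma 1(a).

### 4.4 The Randomized Lower Bound

Suppose a randomized algorithm has ratio $\kappa<2e$. Choose $\gamma\in(\kappa/2,e)$, and then $\eta>0$ with $\gamma(1-2\kappa\eta)>\kappa/2$. Take $q$ and $L$ from Lemma 1(b) with $\lambda=1$, and define
$$\Phi=\frac1L\sum_{j=1}^L\frac{V_{k_j}}{w_j}. \tag{7}$$
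By (6), $E(\Phi)\le\kappa/2$ and $E(V_n)\le\kappa\eta$. By Lemma 7 and Markov's inequality, the solution is hub-free with probability at least $1-2\kappa\eta$.

Every hub-free solution has $\Phi>\gamma$. If $\operatorname{diam}(P_L)\le R$, this follows from Lemmas 7, 6 and 1(b). Otherwise $V_{k_L}>R/2\ge4Lw_L$, so $\Phi>4>\gamma$. Hence
$$E(\Phi)\ge\gamma(1-2\kappa\eta)>\kappa/2,$$
a contradiction. This completes the proof of Theorem 3.

## 5 Proof of the Randomized Hierarchical Clustering Theorem

### 5.1 The Lower Bounds

Let $\lambda=2$ for the diameter and $\lambda=1$ for the radius. Given $\gamma<\mu_\lambda$, take $q$ and $L$ from Lemma 1(b). The input is the set $X$ of Section 4.1 with the metric $d$. For both objectives, the neighborhoods of the hubs of type $j$ show that $\mathrm{OPT}_{k_j}\le w_j$.

Take any hierarchical clustering, let $P_j$ be its partition into $k_j$ clusters, and define $\Phi$ by (7). If $\operatorname{diam}(P_L)\le R$, then $\Phi>\gamma$ by Lemmas 6 and 1(b). Otherwise both the diameter and the radius of $P_L$ exceed $R/2$, so $\Phi>4>\gamma$.

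Every randomized algorithm therefore has $E(\Phi)>\gamma$. For some $j$ it has $E(V_{k_j})>\gamma w_j$, and so its ratio exceeds $\gamma$. Since $\gamma<\mu_\lambda$ was arbitrary, its ratio is at least $\mu_\lambda$.

### 5.2 The Upper Bounds

Let $X$ now be any input with $n\ge2$ points, and draw $\theta$ uniformly. Let $r_0<r_1<\dots<r_t$ be consecutive positive scales, with $r_0$ below the smallest distance between distinct points and $r_t\ge\operatorname{diam}(X)$.

**Diameter.** Let $Q_i$ be a partition of $X$ into as few parts as possible, each of diameter at most $r_i$. Thus $Q_0$ consists of singletons and $Q_t=\{X\}$. As in [1], link each part of $Q_{i-1}$ to a part of $Q_i$ that intersects it. Let $P_i$ group the points $x$ according to the part of $Q_i$ reached from $\{x\}$ by following links. Each $P_i$ refines the next, and $|P_i|\le|Q_i|$.

If $x$ reaches $A\in Q_i$ with $i\geq 1$, then some point of $A$ is within $r_1+\dots+r_{i-1}$ of $x$. For $i=1$ this holds because $x\in A$. To pass from $i$ to $i+1$, move a distance of at most $r_i$ inside $A$ to a point of the next part. Consequently
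$$\operatorname{diam}(P_i)\le r_i+2(r_1+\dots+r_{i-1})\le\frac{\beta+1}{\beta-1}\,r_i .$$

Extend $P_0,\dots,P_t$ to a hierarchical clustering by performing the merges one at a time. We have $V_n=0$. For $k<n$, let $r_i=(\mathrm{OPT}_k)^+$. Then $|P_i|\le|Q_i|\le k$, so the partition into $k$ clusters refines $P_i$. By (1),
$$E(V_k)\le\frac{\beta+1}{\ln\beta}\,\mathrm{OPT}_k .$$
The best choice of $\beta$ gives ratio $\mu$.

**Radius.** Let $Q_i$ be a smallest subset of $X$ that has a point within $r_i$ of every point of $X$. Thus $Q_0=X$ and $|Q_t|=1$. Link each point of $Q_{i-1}$ to a point of $Q_i$ within distance $r_i$, and let $P_i$ group the points according to the element of $Q_i$ they reach. Then
$$\operatorname{rad}(P_i)\le r_1+\dots+r_i\le\frac{\beta}{\beta-1}\,r_i .$$
The same extension gives $E(V_k)\le(\beta/\ln\beta)\,\mathrm{OPT}_k$. Taking $\beta=e$ gives ratio $e$, which completes the proof of Theorem 4.

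## 6 Conclusions and open questions

The optimal ratios for the hierarchical supplier problem are 8 and $2e$. The hierarchy alone forces them, and polynomial-time online algorithms attain them. For randomized hierarchical clustering with unbounded computation, the optimal ratios are $3.591\ldots$ for the diameter and $e$ for the radius.

A gap remains for conservative supplier algorithms. Their best deterministic ratio lies between 8 and 9, and their best randomized ratio lies between $2e$ and $1+4/\ln2$. Can the lower values be reached without ever reopening a supplier? Our lower bounds also use very large graph metrics, and it would be interesting to know the optimal ratios in Euclidean space.

## References

1. A. Arutyunova and H. Röglin. The price of hierarchical clustering. *Algorithmica*, 87(10):1420–1452, 2025.
2. F. Bock. Hierarchy cost of hierarchical clusterings. *Journal of Combinatorial Optimization*, 2022.
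3. M. Charikar, C. Chekuri, T. Feder and R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM Journal on Computing*, 33(6):1417–1440, 2004.
4. M. Chrobak, C. Kenyon, J. Noga and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50(4):455–478, 2008.
5. A. Das and C. Kenyon-Mathieu. On hierarchical diameter-clustering and the supplier problem. *Theory of Computing Systems*, 45(3):497–511, 2009.
6. S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *Journal of Computer and System Sciences*, 70(4):555–569, 2005.
7. A. Großwendt. *Theoretical Analysis of Hierarchical Clustering and the Shadow Vertex Algorithm*. PhD thesis, University of Bonn, 2020.
8. D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *Journal of the ACM*, 33(3):533–550, 1986.
9. M.-Y. Kao, J. H. Reif and S. R. Tate. Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. *Information and Computation*, 131(1), 1996.
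10. L. Kozma. The price of incrementality in k-center clustering. arXiv:2606.08713, 2026.
11. G. Lin, C. Nagarajan, R. Rajaraman and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. In *Proceedings of the 17th ACM-SIAM Symposium on Discrete Algorithms (SODA)*, pages 1147–1156, 2006.
12. R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3):816–832, 2003.
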